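\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{Nonlinear Ornstein-Uhlenbeck operators and Krein's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the equation $dx=b(x)dt+\sigma dG$ in $\R^d$, where $b$ is Lipschitz and contracting at large distances, $\sigma$ is invertible, and the coordinates of $G$ are independent copies of a continuous centered Gaussian process with stationary increments. If the noise is not determined by its past (Krein's condition), we prove that there is exactly one non-anticipative stationary solution in law, and that every non-anticipative solution converges to it in law. Nothing else is assumed about the spectrum. When the spectrum obeys power bounds at high frequencies, we also prove the converse: if Krein's condition fails, uniqueness fails for an explicit equation in $\R^5$. Consequently, uniqueness always holds when the noise is a fractional iterated Ornstein-Uhlenbeck process of finite order. For an infinite iteration with square summable rates $\lambda_i$, it holds for all these equations if and only if $\sum\lambda_i<\infty$.
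\end{abstract}

AMS: 60H10, 60G10, 60G25, 37H15

\section{Introduction}

The inputs and the linear operators used in this work are the following.

\begin{definition}
A noise is a centered Gaussian process $\{G_t\}_{t\in\R}$ with continuous paths and stationary increments. For $\lambda>0$, the Ornstein-Uhlenbeck operator sends $G$ to
\[
T_\lambda(G)(t)=\int_{-\infty}^t e^{-\lambda(t-s)}dG_s=\lambda\int_0^\infty e^{-\lambda s}(G_t-G_{t-s})\,ds .
\]
\end{definition}

The process $T_\lambda(G)$ is the only stationary solution of $dx=-\lambda x\,dt+dG$. It is again a noise, so the operators can be composed (Arratia et al, 2016). Applying $T_{\lambda_1},\dots,T_{\lambda_p}$ to a fractional Brownian motion $B_H$ gives the FOU$(p)$ process of (Kalemkerian, 2017), with spectral density
\begin{equation}\label{fp}
f_p(\xi)=c_H|\xi|^{-1-2H}\prod_{i=1}^p\frac{\xi^2}{\lambda_i^2+\xi^2},\qquad c_H>0 .
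\end{equation}
See (Kalemkerian, 2020) for $H<1/2$. For $p\ge2$ this density vanishes at the origin, and the long memory present for $H>1/2$ disappears.

It is natural to ask whether the next operator in the iteration may be nonlinear. In other words, does
\begin{equation}\label{sde}
dx_t=b(x_t)\,dt+\sigma\,dG_t,\qquad x_t\in\R^d,
\end{equation}
define a single stationary model when the drift has several wells, or is chaotic?

For $G=B_H$ the answer is yes (Hairer, 2005), and there is a version for multiplicative noise (Hairer \& Ohashi, 2007). For other Gaussian noises, the closest result that we know is in (Panloup \& Richard, 2020). It requires power bounds on the second derivative of the moving average kernel, and a drift without repulsive regions. The first and the last of these papers also give rates and allow drifts of polynomial growth, which we do not consider. In discrete time, (Hairer, 2009) obtains uniqueness criteria for quasi-Markov noises, which in the Gaussian case means that the reciprocal of the spectral density is integrable. Bounded noises with mixing properties are treated in (Kuksin \& Shirikyan, 2025) and (Gao \& Kuksin, 2026).

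Short memory does not make the problem easier. The usual method for a repulsive drift changes the noise on a bounded interval so as to glue two solutions together. A zero of the spectral density imposes linear constraints on such a change, and each iteration in (\ref{fp}) adds one more. After infinitely many iterations, no change on a bounded interval is possible at all.

We prove that uniqueness in (\ref{sde}) holds for every Lipschitz drift that contracts at large distances, as soon as $\sigma$ is invertible and the coordinates of $G$ are independent copies of a noise that is not determined by its past (Theorem \ref{main}). The noise may be rough or smooth, and its spectrum may have poles, zeros of infinite order and a singular part. For noises whose spectrum obeys power bounds at high frequencies, we prove that the condition is also necessary (Theorem \ref{converse}).

The first proof is an asymptotic coupling, in the sense of (Hairer et al, 2011) and (Kulik \& Scheutzow, 2018). Its main feature is a control with conditional mean zero. The noise cannot reproduce this control exactly, but the errors are then orthogonal and do not accumulate. The second proof builds a flow that looks at a deterministic noise only intermittently, and in this way extracts fresh randomness from it. This rests on an estimate of Logvinenko-Sereda type, in the spirit of (Kovrijkine, 2001). The randomness is fed into alternating shears, a mechanism for chaos that we take from (Pierrehumbert, 1994) and (Blumenthal et al, 2017, 2023).

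Section 2 contains the definitions and the general results. Section 3 applies them to finite and infinite iterations. All proofs are in section 4, and section 5 describes what remains open.

\section{Definitions and properties}

\begin{definition}
A map $b:\R^d\to\R^d$ is dissipative if it is Lipschitz, with constant $L$, and there are $C_0\geq 0$ and $\kappa\in(0,1]$ such that
\begin{equation}\label{diss}
\langle b(x)-b(y),x-y\rangle\le C_0|x-y|-\kappa|x-y|^2,\qquad x,y\in\R^d .
\end{equation}
\end{definition}

For instance, $-\lambda x$ plus any bounded Lipschitz map is dissipative.

\begin{notation}
In (\ref{sde}), $b$ is dissipative, $\sigma$ is an invertible matrix, and the coordinates of $G$ are independent copies of one noise. We write $\rho$ for the spectral measure of a coordinate of $T_1(G)$, and $f$ for the density of its absolutely continuous part. We put $Y=\sigma T_1(G)$, and $\Y_t$ is the $\sigma$-field generated by $Y_s$, $s\le t$. All $\sigma$-fields are completed.
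\end{notation}

Since $\sigma dG=dY+Y\,dt$, the field $\Y_t$ is also generated by the increments of $G$ before $t$. Equation (\ref{sde}) is the ordinary differential equation
\begin{equation}\label{ode}
\dot z=-z+c(z+Y),\qquad\text{where } z=x-Y,\quad c(x)=b(x)+x .
\end{equation}
Its solutions exist for all $t\in\R$, and $\theta_t(x_0,Y)=(x_t,Y_{t+\cdot})$ is a continuous flow on $\R^d\times C(\R,\R^d)$.

\begin{definition}
An invariant law is a $\theta$-invariant distribution of $(x_0,Y)$ whose second marginal is the law of $Y$. A random variable or a $\sigma$-field is non-anticipative if it is conditionally independent of $Y$ given $\Y_0$. A stationary solution is an invariant law under which $x_0$ is non-anticipative.
\end{definition}

This is the usual restriction: the initial state may depend on the past of the noise, but has no further knowledge of its future. Krein's condition is
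\begin{equation}\tag{K}
\int_\R\frac{\log f(\xi)}{1+\xi^2}\,d\xi>-\infty .
\end{equation}
We use the following classical alternative (Rozanov, 1967, Ch.~III; Dym \& McKean, 1976, Ch.~4). If (K) fails, the whole path of $Y$ is $\Y_0$-measurable. If (K) holds, then
\begin{equation}\label{wold}
Y_t=Y^{\rm sing}_t+\sigma\int_{-\infty}^t k(t-s)\,dW_s .
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, and $Y^{\rm sing}$ is independent of $W$ and vanishes if $\rho$ is absolutely continuous. The field $\Y_t$ is generated by the whole of $Y^{\rm sing}$ and the increments of $W$ before $t$. The right translates of the real function $k\in L^2(0,\infty)$ span a dense subspace of $L^2(0,\infty)$. Functions on a half-line or an interval are always extended by zero.

In the next three statements, $\F_0\supset\Y_0$ is a non-anticipative $\sigma$-field, and $x,y$ solve (\ref{sde}) with the same noise and with $\F_0$-measurable initial values. Let $U_s$, for rational $s>0$, be uniform variables on $[0,1]$, independent of each other and of everything else. Let $\F_t$ be generated by $\F_0$, $\Y_t$ and the $U_s$ with $s\le t$. Under (K), $W$ is a Brownian motion for this filtration.

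\begin{proposition}\label{coupling}
Assume (K) and $\E|x_0-y_0|^2<\infty$. There is a continuous adapted process $u$ with
\[
\E\int_0^\infty|u_t|^2dt\le C\,\E|x_0-y_0|^2,\qquad C=C(b,\sigma,\rho),
\]
that has the following property. Put $h=\sigma k*u$, and let $\tilde y$ be the solution that starts at $y_0$ when $Y$ is replaced by $Y+h$. Then almost surely $h_t\to0$ and $\tilde y_t-x_t\to0$ as $t\to+\infty$.
\end{proposition}

We say that a bounded functional $\Psi$ of a continuous path $[0,\infty)\to\R^{2d}$ is asymptotic if it is unchanged when a function that tends to zero at infinity is added to the path. We allow $\Psi$ to be random, provided it is $\F_0\otimes$Borel measurable.

\begin{proposition}\label{zeroone}
Under (K), $\Psi(x,Y)=\Psi(y,Y)$ almost surely for every asymptotic $\Psi$.
\end{proposition}

\begin{theorem}\label{main}
Assume (K). For every $d$, every invertible $\sigma$ and every dissipative $b$, the following hold.
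\begin{enumerate}
\item Equation (\ref{sde}) has exactly one stationary solution.
\item For every $a>0$ and every bounded Lipschitz function $\phi$ on $C([0,a],\R^{2d})$,
\[
\E\big[\phi(x_{t+\cdot},Y_{t+\cdot})-\phi(y_{t+\cdot},Y_{t+\cdot})\mid\F_0\big]\longrightarrow0\quad\text{in }L^1\text{ as }t\to+\infty .
\]
Every solution with a non-anticipative initial value converges in law to the stationary one.
\item For the stationary solution, $\bigcap_t\sigma(x_s,Y_s:s\le t)=\bigcap_t\Y_t$. In particular, it is mixing if $\rho$ is absolutely continuous.
\end{enumerate}
\end{theorem}

For the converse we restrict the high frequencies. We assume that there are $\delta_0,a_0>0$ and $m_0\in\mathbb N$ such that
\begin{equation}\tag{P}
\int_\R|\xi|^{\delta_0}\rho(d\xi)<\infty,\qquad f(\xi)\ge|\xi|^{-2m_0}\quad\text{for }|\xi|\ge a_0 .
\end{equation}
On $[-a_0,a_0]$ the spectrum is arbitrary, and may vanish altogether. The next result says that such a noise, even if it is determined by its past, is not determined by an intermittent record of its past.

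\begin{proposition}\label{gating}
Assume (P). Let $Y^0,Y^1$ be independent continuous centered stationary Gaussian processes with spectral measure $\rho$, and let $S=\{t:|Y^0_t|\le3\}$. For almost every path of $Y^0$, all $t_0<t_1$ and every nonzero $\omega\in L^2[t_0,t_1]$,
\[
\operatorname{Var}\Big(\int_{t_0}^{t_1}\omega(t)Y^1_t\,dt\ \Big|\ Y^1_s:\ s\in S,\ s\le t_0\Big)>0 .
\]
\end{proposition}

Fix Lipschitz functions $\chi_1,\chi_2,\alpha:\R\to[0,1]$ such that $\chi_1$ is positive exactly on $(1,2)$, $\chi_2$ is positive exactly on $(-2,-1)$, $\alpha=0$ on $[-3,3]$, and $\alpha=1$ outside $(-4,4)$. Write $[y]_R=\max(-R,\min(y,R))$. For $N\in\mathbb N$, consider the following equation for $x=(y^0,y^1,y^2,w^1,w^2)\in\R^5$, where $j=0,1,2$ and $i=1,2$:
\begin{equation}\label{five}
\begin{aligned}
dy^j&=-y^jdt+dG^j,\\
dw^i&=\big(-w^i+(1-\alpha(y^0))[w^i]_{N^2}\big)dt\\
&\qquad+N\chi_i(y^0)\big([y^1]_N\cos w^{3-i}+[y^2]_N\sin w^{3-i}\big)dt+dG^{2+i}.
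\end{aligned}
\end{equation}
The drift is $-x$ plus a bounded Lipschitz map, so it is dissipative.

\begin{theorem}\label{converse}
Assume (P). There is $N$ such that (\ref{five}) has more than one invariant law. If in addition (K) fails, then (\ref{five}) has more than one stationary solution.
\end{theorem}

The two theorems together give the following characterization.

\begin{corollary}\label{iff}
Let the noise satisfy (P). Then (\ref{sde}) has a unique stationary solution for all $d$, all invertible $\sigma$ and all dissipative $b$ if and only if (K) holds.
\end{corollary}

\begin{remark}
When (P) and (K) both hold, as they do for $B_H$ with $0<H<1$, equation (\ref{five}) has several invariant laws and exactly one of them is non-anticipative. Thus the restriction to non-anticipative solutions in Theorem \ref{main} cannot be removed.
\end{remark}

\section{Applications to iterated processes}

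Fix $H\in(0,1)$ and positive numbers $\lambda_1,\lambda_2,\dots$, not necessarily distinct. The densities (\ref{fp}) decrease to a limit $f_\infty$, which is nonzero exactly when $\sum\lambda_i^2<\infty$. In that case the finite dimensional distributions of FOU$(p)$ converge to those of a continuous stationary Gaussian process with spectral density $f_\infty$, which we call FOU$(\infty)$. Taking one of these processes as $G$ in (\ref{sde}) amounts to iterating once more, with a nonlinear operator.

\begin{corollary}\label{fou}
\begin{enumerate}
\item If the noise is FOU$(p)$ with $p<\infty$, all the conclusions of Theorem \ref{main} hold.
\item If the noise is FOU$(\infty)$ and $\sum\lambda_i<\infty$, they also hold.
\item If the noise is FOU$(\infty)$ with $\sum\lambda_i^2<\infty$ and $\sum\lambda_i=\infty$, then (\ref{five}) has more than one stationary solution for some $N$.
\end{enumerate}
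\end{corollary}

For example, let $\lambda_i=i^{-a}$ with $a>1/2$. All these noises have bounded spectral densities, with the same behaviour at infinity and a zero of infinite order at the origin. Nevertheless, uniqueness for all dissipative drifts holds when $a>1$ and fails when $a\le1$.

The next result shows that in case 2 solutions cannot be glued together by changing the future of the noise.

\begin{proposition}\label{rigid}
Let the coordinates of $G$ be FOU$(\infty)$ processes, and let $x,y$ solve (\ref{sde}) from two different deterministic points. For every $t_0>0$, the laws of
\[
\big((G_s)_{s\le0},(x_s)_{s\ge t_0}\big)\qquad\text{and}\qquad\big((G_s)_{s\le0},(y_s)_{s\ge t_0}\big)
\]
are mutually singular.
\end{proposition}

So, given the past of the noise, the whole trajectory after any time still determines the initial point. By Theorem \ref{main}, when $\sum\lambda_i<\infty$ this point is nevertheless forgotten, in the weak sense, on every window of fixed length.

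\section{Proofs}

\subsection{Uniqueness under Krein's condition}

Throughout this subsection (K) holds.

\begin{lemma}\label{average}
There is $R$ such that, for every ball $\mathcal B$ of radius at least $R$ and every $a\in\R^d$,
\[
\frac1{|\mathcal B|}\int_{\mathcal B}\langle b(x+a)-b(x),a\rangle\,dx\le-\tfrac34\kappa|a|^2 .
\]
\end{lemma}

\begin{proof}
Let $e=a/|a|$. By (\ref{diss}), the integral of $\langle\partial_eb,e\rangle$ along a chord of length $l$ parallel to $e$ is at most $C_0-\kappa l$. Hence its mean over a ball of radius $R'$ is at most $C_dC_0/R'-\kappa$. Apply this to the translates of $\mathcal B$ along the segment $[0,a]$ and integrate.
\end{proof}

We now select an event on which $x_t$ is almost uniform on a large ball. The constants do not depend on the past of the noise.

\begin{lemma}\label{select}
There are $q\in(0,1)$ and $\delta>0$ with $1/\delta\in\mathbb N$, depending only on $b,\sigma,k$, with the following property. For each $s\in\delta\mathbb N$ with $s\ge1$, there is $A_s\in\F_s$ such that $\Pp(A_s\mid\F_{s-1})=q$ and
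\[
\big\langle\E[\mathbf 1_{A_s}(b(x_t+a)-b(x_t))\mid\F_{s-1}],a\big\rangle\le-\tfrac12q\kappa|a|^2
\]
for all $a\in\R^d$ and $t\in[s,s+\delta]$.
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. We claim that there is $v\in L^2[0,1]$ with $\|v\|_2=1$ such that the continuous function $\psi=k*v$ satisfies $\int_0^1|\psi|<\eps\psi(1)$. Otherwise $|\psi(1)|\le\eps^{-1}\int_0^1|\psi|$ for all $v$. Translating $v$ to the right by $1-t$ gives $|\psi(t)|\le\eps^{-1}\int_0^t|\psi|$ for $t\le1$, so $\psi=0$ on $[0,1]$ by Gronwall's lemma. The choice $v(t)=k(1-t)$ then shows that $k=0$ on $[0,1]$, which is impossible because its right translates span $L^2(0,\infty)$.

By continuity, we can choose $\delta$ so that $\int_0^t|\psi|<\eps\psi(t)$ on $[1,1+\delta]$. Then we choose $R'$ so that $R'\psi\ge R$ on this interval.

To simplify the notation, take $s=1$. Put
\[
Z=\sigma\int_0^1v\,dW,\qquad Y^\perp_t=Y_t-\psi(t)Z .
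\]
By (\ref{wold}) and Gaussian regression, $Z$ is independent of $(\F_0,Y^\perp)$. Let $p_Z$ be the density of $Z$, and let $p_*$ be its minimum on $\mathcal B'=\{|Z|\le R'\}$. Define
\[
A_1=\{Z\in\mathcal B',\ U_1\le p_*/p_Z(Z)\}.
\]
This event has probability $q=p_*|\mathcal B'|$ and is independent of $(\F_0,Y^\perp)$. Given $A_1$, $\F_0$ and $Y^\perp$, the vector $Z$ is uniform on $\mathcal B'$.

Fix $x_0$ and $Y^\perp$, and let $t\in[1,1+\delta]$. By (\ref{ode}) and Gronwall's lemma, $z_t$ is a Lipschitz function of $Z$ with constant at most $C_L\int_0^t|\psi|$. Therefore
\[
x_t=x^\circ+\psi(t)\big(Z+\vartheta(Z)\big),
\]
where $x^\circ$ does not depend on $Z$, $\vartheta(0)=0$, and $\vartheta$ has Lipschitz constant at most $\eps_1=C_L\eps$. The conditional law of $x_t$ is thus bounded above by $\big(\frac{1+\eps_1}{1-\eps_1}\big)^d$ times the uniform law on the ball of center $x^\circ$ and radius $(1+\eps_1)R'\psi(t)$. For small $\eps$, the difference of these two laws has total variation norm at most $\kappa/(4L)$. Since $|\langle b(x+a)-b(x),a\rangle|\le L|a|^2$, Lemma \ref{average} gives the result.
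\end{proof}

\begin{proof}[Proof of Proposition \ref{coupling}]
For a perturbation $h$ with $h_0=0$, the difference $\zeta=\tilde y-x-h$ solves
\begin{equation}\label{zeta}
\dot\zeta=-\zeta+c(x+\zeta+h)-c(x),\qquad\zeta_0=y_0-x_0 .
\end{equation}

\emph{Step 1: a control with mean zero.} Let $\Lambda_t=1$ on $[0,1)$, and let $\Lambda_t=q^{-1}\mathbf 1_{A_s}$ on $[s,s+\delta)$ for $s\in\delta\mathbb N$, $s\ge1$. Write $\E_0$ for the expectation under a regular conditional law given $\F_0$. Then $\E_0\Lambda_t=1$. Define an $\F_0$-measurable function $m$ and an adapted process $\zeta^*$ by $m_0=\zeta_0^*=\zeta_0$ and
\[
\dot m=\E_0\big[b(x+\Lambda m)-b(x)\big],\qquad\dot\zeta^*=-\zeta^*+c(x+\Lambda m)-c(x).
\]
The right side of the first equation is $L$-Lipschitz in $m$ and vanishes at $m=0$. For $t\ge1$, Lemma \ref{select} with $a=m_t/q$ gives $\langle\dot m,m\rangle\le-\frac\kappa2|m|^2$. Since $\Lambda\le1/q$ and $\kappa\le1$, it follows that
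\begin{equation}\label{decay}
|m_t|+|\zeta^*_t|\le C_1e^{-\kappa t/2}|\zeta_0|
\end{equation}
with a deterministic $C_1$. Fix an integer $\tau$ such that $C_1e^{-\kappa\tau/2}\le1/4$, and put
\[
\eta=(\Lambda m-\zeta^*)\mathbf 1_{[0,\tau)} .
\]
This control has three properties.
\begin{enumerate}
\item[(a)] On $[0,\tau]$, $\zeta^*$ solves (\ref{zeta}) with $\eta$ in place of $h$, and $|\zeta^*_\tau|\le|\zeta_0|/4$.
\item[(b)] $\E_0\eta_t=0$ for all $t$. Indeed, $\bar\zeta=\E_0\zeta^*$ solves $\dot{\bar\zeta}=-\bar\zeta+m+\dot m$, so $\bar\zeta=m$.
\item[(c)] $\eta\in|\zeta_0|\,\mathcal C$ for a fixed compact set $\mathcal C\subset L^2([0,\tau],\R^d)$. Indeed, on each interval $[s,s+\delta)$ of the grid, $\eta$ and $\dot\eta$ are bounded by a constant times $|\zeta_0|$.
\end{enumerate}

\emph{Step 2: approximation of the control.} For every $\eps>0$ there is $r\in C_c^\infty(0,\infty)$ such that
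\begin{equation}\label{filter}
\|k*r*\eta-\eta\|_{L^2(0,\infty)}\le\eps\qquad\text{for all }\eta\in\mathcal C .
\end{equation}
To see this, use compactness to choose a mollifier $\varphi\in C_c^\infty(0,\infty)$ with $\|\varphi*\eta-\eta\|_2\le\eps/2$ on $\mathcal C$. The functions $k*r$ are dense in $L^2(0,\infty)$, and $\|(k*r-\varphi)*\eta\|_2\le\|k*r-\varphi\|_2\|\eta\|_1$. This proves (\ref{filter}).

\emph{Step 3: concatenation.} Let $I_j=[j\tau,(j+1)\tau]$. Once $\zeta_{j\tau}$ is known, let $\eta^j$ and $\zeta^{*j}$ be given by Step 1 on $I_j$, with $\F_{j\tau}$ and $\zeta_{j\tau}$ in place of $\F_0$ and $\zeta_0$. Set
\[
u=\sigma^{-1}\sum_jr*\eta^j,\qquad h=\sum_jk*r*\eta^j,\qquad D=\sum_j(k*r*\eta^j-\eta^j).
\]
On $I_j$ these sums involve only $\eta^0,\dots,\eta^j$, so (\ref{zeta}) determines $\zeta_{(j+1)\tau}$ and the construction continues. All these processes are adapted, and each $\zeta_{j\tau}$ is square integrable. By (a) and Gronwall's lemma,
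\begin{equation}\label{gron}
\sup_{I_j}|\zeta-\zeta^{*j}|\le C_2\|D\|_{L^2(I_j)},
\end{equation}
where $C_2$ depends only on $L$ and $\tau$.

For fixed $t$, the $j$th term of $D_t$ is $\F_{(j+1)\tau}$-measurable, and by (b) it has mean zero given $\F_{j\tau}$. The terms are therefore orthogonal. With $\Sigma_n=\sum_{j\le n}\E|\zeta_{j\tau}|^2$, property (c) and (\ref{filter}) give
\[
\E\int_0^{n\tau}|D_t|^2dt\le\eps^2\Sigma_{n-1}.
\]
Also $|\zeta_{(j+1)\tau}|^2\le\frac18|\zeta_{j\tau}|^2+2C_2^2\|D\|^2_{L^2(I_j)}$. Summing over $j$, we obtain
\[
\Sigma_n\le\E|\zeta_0|^2+\big(\tfrac18+2C_2^2\eps^2\big)\Sigma_{n-1}.
\]
Choose $\eps$ with $2C_2^2\eps^2\le3/8$. Then $\Sigma_\infty\le2\E|\zeta_0|^2$.

The bound on $u$ now follows from Young's inequality. By (\ref{decay}) and (\ref{gron}), $\sum_j\E\sup_{I_j}|\zeta|^2<\infty$, so $\zeta_t\to0$ almost surely. The same orthogonality applies to $h$ and to $\dot h=\sum_jk*\dot r*\eta^j$, and gives $\E\int_0^\infty(|h|^2+|\dot h|^2)\,dt\le C\Sigma_\infty$. Hence $h_t\to0$ almost surely, and so does $\tilde y_t-x_t=\zeta_t+h_t$.
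\end{proof}

\begin{proof}[Proof of Proposition \ref{zeroone}]
Replacing $y_0$ by $x_0$ on the event where $|x_0-y_0|$ is large, we may assume that $|x_0-y_0|$ is bounded. By (\ref{diss}), $\sup_{t\ge0}|x_t-y_t|$ is then bounded by a constant. Let $\eps>0$, and put
\[
\Psi_n=\E[\Psi(y,Y)\mid\F_n],\qquad\pi_n=\Pp\big(|\Psi(y,Y)-\Psi_n|>\eps\big).
\]
By martingale convergence, $\pi_n\to0$.

Apply Proposition \ref{coupling} from time $n$, with initial values $x_n,y_n$. Before time $n$ take $u=0$ and $\tilde y=y$. Then $\E\int|u|^2\le C$ uniformly in $n$, and $\Psi(\tilde y,Y+h)=\Psi(x,Y)$ almost surely.

Let $u^M$ be $u$, set to zero once $\int_0^t|u|^2$ reaches $M$, and let
\[
\frac{d\tilde\Pp}{d\Pp}=\exp\Big(-\int\langle u^M,dW\rangle-\frac12\int|u^M|^2dt\Big).
\]
By Girsanov's theorem and (\ref{wold}), the joint law of $\F_n$ and $Y+\sigma k*u^M$ under $\tilde\Pp$ is the joint law of $\F_n$ and $Y$ under $\Pp$. Moreover $\tilde\E(d\Pp/d\tilde\Pp)^2\le e^M$ and $\Pp(u\ne u^M)\le C/M$. The Cauchy-Schwarz inequality gives
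\[
\Pp\big(|\Psi(x,Y)-\Psi_n|>\eps\big)=\Pp\big(|\Psi(\tilde y,Y+h)-\Psi_n|>\eps\big)\le e^{M/2}\pi_n^{1/2}+\frac CM .
\]
Letting $n\to\infty$ and then $M\to\infty$, we find that $|\Psi(x,Y)-\Psi(y,Y)|\le2\eps$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Existence.} Start from $x_0=0$. By (\ref{diss}) and (\ref{ode}),
\[
\tfrac d{dt}|z|\le C_0-\kappa|z|+|b(Y)|+|Y|,
\]
so $\sup_{t\ge0}\E|x_t|<\infty$. The time averages of the laws of $\theta_t(0,Y)$ are therefore tight, and any limit point is an invariant law. Non-anticipativity means that
\[
\E\big[F_1(x_0)\big(F_2(Y)-\E[F_2(Y)\mid\Y_0]\big)\big]=0
\]
for bounded continuous $F_1$ and bounded measurable $F_2$. This holds for each average. It passes to the limit, because the law of $Y$ is fixed and the second factor can be approximated in $L^1$ by bounded continuous functions.

\emph{The limit in part 2.} Write $\phi_t(x,Y)=\phi(x_{t+\cdot},Y_{t+\cdot})$. If the limit fails, there are $\eps>0$, times $t_n\to\infty$ and $\F_0$-measurable signs $e_n$ such that
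\[
\E\big[e_n\phi_{t_n}(x,Y)-e_n\phi_{t_n}(y,Y)\big]\ge\eps .
\]
By weak compactness in $L^2$ and Mazur's lemma, there are finite convex combinations $\Psi^{(n)}$ of the functionals $e_j\phi_{t_j}$, $j\ge n$, such that both $\Psi^{(n)}(x,Y)$ and $\Psi^{(n)}(y,Y)$ converge almost surely. The functional $\Psi=\limsup\Psi^{(n)}$ is asymptotic and $\E[\Psi(x,Y)-\Psi(y,Y)]\ge\eps$. This contradicts Proposition \ref{zeroone}.

\emph{Uniqueness and convergence in law.} Realize two non-anticipative initial values $x_0,y_0$ so that they are conditionally independent given $Y$. Their joint conditional law is then $\Y_0$-measurable, so $\F_0=\Y_0\vee\sigma(x_0,y_0)$ is non-anticipative. If $x$ is stationary, the limit just proved shows that $(y_{t+\cdot},Y_{t+\cdot})$ converges in law to $(x,Y)$ on every bounded interval. If $y$ is also stationary, the two laws coincide.

\emph{Part 3.} Let $\mathcal G_t=\sigma(x_s,Y_s:s\le t)=\Y_t\vee\sigma(x_t)$. Let $\phi$ be a bounded Lipschitz function of the path on $[-a,a]$, and let $y^{(t)}$ be the solution that starts from $0$ at time $-t$. By part 2 and stationarity,
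\[
\E[\phi(x,Y)\mid\mathcal G_{-t}]-\E[\phi(y^{(t)},Y)\mid\mathcal G_{-t}]\to0\quad\text{in }L^1 .
\]
The second term is $\Y_{-t}$-measurable, because $y^{(t)}$ is a function of $Y$ and $x$ is non-anticipative. The first converges to $\E[\phi(x,Y)\mid\bigcap\mathcal G_t]$, which is therefore $\bigcap\Y_t$-measurable. The variables $\phi(x,Y)$ are dense in $L^1$, so the two $\sigma$-fields agree. If $\rho$ is absolutely continuous they are trivial, by (\ref{wold}) and Kolmogorov's zero-one law, and this implies mixing.
\end{proof}

\subsection{Failure of uniqueness}

Throughout this subsection (P) holds, and $Y^j=T_1(G^j)$ for $j=0,\dots,4$. By the first part of (P) and Kolmogorov's criterion, there is $\beta>0$ such that the $\beta$-H\"older norm of $Y^0$ on a bounded interval has all moments. The Borel-Cantelli lemma gives a finite random $C$ with
\begin{equation}\label{holder}
|Y^0_s-Y^0_t|\le C(2+|t|)|s-t|^\beta\qquad\text{for }|s-t|\le1 .
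\end{equation}

\begin{lemma}\label{thick}
Let $O=\{t:|Y^0_t|\ge4\}$. There are a constant $\gamma>0$ and an almost surely finite random $C$ such that $|O\cap[t-l,t]|\ge\gamma l$ for all $t\in\R$ and all $l\ge C\log(2+|t|)$.
\end{lemma}

\begin{proof}
Choose a nonzero even $f_0\in C_c^\infty$ with $0\le f_0\le f$. Its covariance function $r_0$ decreases rapidly, so $\sum_{j\ne0}|r_0(jl_0)|\le r_0(0)/2$ for some $l_0$. The covariance matrix of $(Y^0_{s+jl_0})_{0\le j<n}$ then dominates $\frac12r_0(0)I$. In law, this vector is the sum of an i.i.d.\ Gaussian vector and an independent vector. Given the latter, the events $\{s+jl_0\in O\}$ are independent, with probabilities bounded below. Hence
\[
\E\exp\big(-\#\{0\le j<n:s+jl_0\in O\}\big)\le e^{-c_1n}
\]
for some $c_1>0$. Jensen's inequality in $s\in[0,l_0]$ gives $\E\exp(-|O\cap[0,nl_0]|/l_0)\le e^{-c_1n}$. So for small $\gamma$ the probability of $|O\cap[0,l]|<2\gamma l$ decreases exponentially in $l$. The result follows from stationarity and the Borel-Cantelli lemma, applied to intervals with integer endpoints.
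\end{proof}

We need two standard facts from function theory. The first is the Poisson inequality (Boas, 1954, Ch.~6): if $g$ is entire of exponential type at most $a_0$ and bounded on $\R$, then
\begin{equation}\label{poisson}
\log|g(s+iy)|\le a_0|y|+\frac1\pi\int_\R\frac{|y|\log|g(t)|}{(t-s)^2+y^2}\,dt .
\end{equation}
The second is a two constants estimate. Let $g$ be analytic and bounded by $M_1$ on the disc $|z-t|<2l$, and let $|g|\le M_0$ on a subset of $[t-l,t+l]$ of measure at least $\gamma l/2$. Then
\begin{equation}\label{two}
|g(t)|\le M_0^{\varsigma}M_1^{1-\varsigma},
\end{equation}
where $\varsigma\in(0,1)$ depends only on $\gamma$. Indeed, $V=\log(M_1/|g|)$ is nonnegative and superharmonic. Its Riesz representation gives $\int_{t-l}^{t+l}V\le Cl\,V(t)$ with an absolute $C$, because the Green and Poisson kernels of the disc satisfy this inequality.

\begin{proof}[Proof of Proposition \ref{gating}]
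Fix a path of $Y^0$ that satisfies (\ref{holder}) and Lemma \ref{thick}. The conditional variance is the infimum of $\|\nu\|^2=\int|\hat\nu|^2d\rho$ over the measures
\[
\nu=\omega(t)\,dt-\sum_{j=1}^nc_j\delta_{s_j},\qquad s_j\in S,\quad s_j\le t_0 .
\]
Below, constants may depend on the path and on $t_0,t_1,\omega$, but not on the $c_j,s_j$ or on $t$.

Write $\nu=g+\nu'$, where $\hat g=\hat\nu\mathbf 1_{[-a_0,a_0]}$. By (P) and the Cauchy-Schwarz inequality,
\begin{equation}\label{high}
|\nu'(\varphi)|\le C\|\nu\|\,\|\varphi^{(m_0)}\|_2,\qquad\varphi\in C_c^\infty(\R).
\end{equation}
The function $g$ is entire of type at most $a_0$ and bounded on $\R$. We claim that
\begin{equation}\label{low}
A:=\sup_{t\in\R}|g(t)|e^{-\sqrt{|t|}}\le C\|\nu\| .
\end{equation}
By (\ref{poisson}) and the subadditivity of the square root,
\begin{equation}\label{disc}
|g(z)|\le A\,e^{\sqrt{|t|}+(a_0+3)l}\qquad\text{for }|z-t|\le l,\ l\ge1 .
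\end{equation}

Fix $t$. Put $l=C_3\log(2+|t|)$ and $\eps=C_4^{-1}(2+|t|)^{-1/\beta}$, where $C_3$ and then $C_4$ are chosen large. The set
\[
O_t=\big(O\cap[t-l,t]\big)\setminus[t_0-1,t_1+1]
\]
has measure at least $\gamma l/2$. By (\ref{holder}), $\nu$ vanishes within distance $\eps$ of $O_t$. Let $g_\eps=\varphi_\eps*g$, where $\varphi_\eps$ is a standard mollifier supported in $(-\eps,\eps)$. On $O_t$ we have $g_\eps=-\varphi_\eps*\nu'$, so (\ref{high}) gives $|g_\eps|\le C(2+|t|)^C\|\nu\|$ there. On the disc $|z-t|<2l$, (\ref{disc}) gives $|g_\eps|\le C(2+|t|)^CAe^{\sqrt{|t|}}$. By (\ref{two}),
\[
|g_\eps(t)|e^{-\sqrt{|t|}}\le C(2+|t|)^Ce^{-\varsigma\sqrt{|t|}}\,\|\nu\|^\varsigma A^{1-\varsigma}\le C'\|\nu\|^\varsigma A^{1-\varsigma}.
\]
Cauchy's estimate for $g'$ and (\ref{disc}) give $|g(t)-g_\eps(t)|\le\frac12Ae^{\sqrt{|t|}}$ if $C_4$ is large. Thus $A\le\frac12A+C'\|\nu\|^\varsigma A^{1-\varsigma}$, which proves (\ref{low}).

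Finally, choose $\varphi\in C_c^\infty(t_0,t_1)$ with $\int\omega\varphi=1$. By (\ref{high}) and (\ref{low}),
\[
1=\nu(\varphi)=\int g\varphi+\nu'(\varphi)\le C\|\nu\| ,
\]
so the infimum is positive.
\end{proof}

We now turn to (\ref{five}), and take $y^j=Y^j$ for $j=0,1,2$. Let $\Phi_{s,t}$ be the resulting flow of $w=(w^1,w^2)$. Let $\mathcal H_t$ be generated by the whole paths of $Y^0,Y^3,Y^4$, and by $\mathbf 1_S(s)Y^1_s$ and $\mathbf 1_S(s)Y^2_s$ for $s\le t$. Since $\chi_i(Y^0)$ vanishes outside $S$, the map $\Phi_{s,t}$ is $\mathcal H_t$-measurable for $s\le t$. This map and its inverse have Lipschitz constant at most $e^{(1+2N^2)(t-s)}$. Define
\[
Q_t=\int_{-\infty}^t\exp\Big(-\int_s^t\alpha(Y^0)\Big)\Big(1+\sum_{j=1}^4|Y^j_s|\Big)ds,\qquad
K_t=\big\{w:\max_i|w^i-Y_t^{2+i}|\le NQ_t\big\}.
\]
By Lemma \ref{thick}, $Q$ is finite. It is continuous, stationary, at least $1$, and does not depend on $N$. The difference $z^i=w^i-Y^{2+i}$ satisfies
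\[
\tfrac d{dt}|z^i|\le-\alpha(Y^0)|z^i|+N\sum_{j=1}^4|Y^j| ,
\]
and hence $\Phi_{s,t}(K_s)\subset K_t$.

\begin{lemma}\label{growth}
For every sufficiently large real $\tau$ there is $N\in\mathbb N$ with the following property. Let $r_*=e^{-(1+2N^2)\tau}$. If $w,w'$ are $\mathcal H_0$-measurable, belong to $K_0$, and satisfy $0<|w-w'|\le r_*$, then
\[
\E\log\frac{|\Phi_{0,\tau}w-\Phi_{0,\tau}w'|}{|w-w'|}\ge1 .
\]
\end{lemma}

\begin{proof}
Let $J$ be the largest number of increasing times in $[0,\tau]$ at which $Y^0$ lies alternately in $(1,2)$ and $(-2,-1)$, starting in either interval. The moments of the H\"older norm give $\E J<\infty$. Since $(Y^0_0,Y^0_1)$ is nondegenerate, both intervals are visited in a unit of time with positive probability. So $\E J>5$ for all large $\tau$, and we fix such a $\tau$. If $J\ge1$, there are times $0=t_0<\dots<t_J=\tau$, depending only on $Y^0$, such that on each piece $[t_{j-1},t_j]$ exactly one of the functions $\chi_i(Y^0)$ is not identically zero. The index $i$ alternates from one piece to the next.

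Put $\Delta_t=\Phi_{0,t}w-\Phi_{0,t}w'$, so that $|\Delta_t|\le1$ on $[0,\tau]$. On each piece, $\Delta$ solves a triangular linear equation with diagonal entries in $[-1,0]$ and remaining entry bounded by $2N^2$. Therefore we always have
\begin{equation}\label{worst}
|\Delta_{t_j}|\ge(C_\tau N^2)^{-1}|\Delta_{t_{j-1}}| .
\end{equation}
If $J=0$, then $|\Delta_\tau|\ge e^{-\tau}|\Delta_0|$.

Let $\Omega_N$ be the event that $Q\le N-1$ and $|Y^j|\le N$ on $[0,\tau]$, for $j=1,\dots,4$. Then $\Pp(\Omega_N)\to1$. On $\Omega_N$, both trajectories coincide with those of the equation obtained from (\ref{five}) by deleting the truncations $[\cdot]_N$ and $[\cdot]_{N^2}$. We study this untruncated equation on a piece with $i=1$; the other case is symmetric.

On such a piece, $dw^2=-\alpha(Y^0)w^2dt+dG^4$. So the second coordinates of both trajectories, and their midpoint $\bar w$, are $\mathcal H_{t_{j-1}}$-measurable on the whole piece. Solving the equation for the first coordinates gives
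\begin{equation}\label{shear}
\Delta_{t_j}=\exp\Big(-\int_{t_{j-1}}^{t_j}\alpha(Y^0)\Big)\big(\Delta^1_{t_{j-1}}+N\Xi\,\Delta^2_{t_{j-1}},\ \Delta^2_{t_{j-1}}\big),
\end{equation}
where
\[
\Xi=\int_{t_{j-1}}^{t_j}(\omega_1Y^1+\omega_2Y^2)\,dt,\qquad
(\omega_1,\omega_2)=\chi_1(Y^0)\,\frac{\sin(\Delta^2/2)}{\Delta^2/2}\,(-\sin\bar w,\cos\bar w),
\]
and the quotient is $1$ when $\Delta^2=0$.

The part of the piece where $\chi_1(Y^0)>0$ is covered by finitely many disjoint intervals on which $\alpha(Y^0)=0$. On each of them, $\Delta^2$ and $\bar w_t-(G^4_t-G^4_0)$ are constant. If $|\Delta_{t_{j-1}}|\le1$, the pair $(\omega_1,\omega_2)$ is thus specified by finitely many amplitudes in $[1/2,1]$ and finitely many angles. It lies in a compact subset of $L^2\times L^2$ that does not contain $0$ and depends only on $Y^0$ and $Y^4$.

Given $\mathcal H_{t_{j-1}}$, the variable $\Xi$ is Gaussian. Its variance is the sum of the values at $\omega_1$ and $\omega_2$ of the quadratic form in Proposition \ref{gating}, which is continuous and positive definite on $L^2$. By compactness, there is a random $s_*>0$ such that this variance is at least $s_*^2$ for every piece with $|\Delta_{t_{j-1}}|\le1$. The variable $s_*$ is a function of $Y^0,Y^3,Y^4$, and does not depend on $N,w,w'$. By (\ref{shear}), the conditional probability that $|\Delta_{t_{j-1}}|\le 1$ and that the inequality
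\begin{equation}\label{gain}
|\Delta^i_{t_j}|\ge N^{1/2}|\Delta^{3-i}_{t_j}|
\end{equation}
fails is at most $N^{-1/2}/s_*$.

Return to the original equation, and let $\Omega'_N$ be the event that $\Omega_N$ occurs and (\ref{gain}) holds on every piece. Then
\[
1-\Pp(\Omega'_N)\le1-\Pp(\Omega_N)+\E\min\big(1,JN^{-1/2}/s_*\big)\longrightarrow0,
\]
uniformly in $w,w'$. On $\Omega_N'$, (\ref{worst}) and (\ref{gain}) show that the coordinate sheared in the first piece has modulus at least $(2C_\tau N^2)^{-1}|\Delta_0|$ at time $t_1$. At the end of each later piece, the newly sheared coordinate is at least $N^{1/2}e^{-(t_j-t_{j-1})}$ times the value that the other coordinate had at time $t_{j-1}$, in modulus. Hence
\[
|\Delta_\tau|\ge c_\tau N^{(J-5)/2}|\Delta_0|\qquad\text{on }\Omega'_N ,
\]
and this also holds if $J=0$. Outside $\Omega'_N$ we use (\ref{worst}). Since $J$ is integrable, we conclude that
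\[
\E\log\frac{|\Delta_\tau|}{|\Delta_0|}\ge\Big(\frac{\E J-5}2-o(1)\Big)\log N
\]
as $N\to\infty$, uniformly in $w,w'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Some integer $N$ works in Lemma \ref{growth} for uncountably many $\tau$. Fix it, and suppose that (\ref{five}) has only one invariant law $\mu$. There is at least one, since the proof of existence in Theorem \ref{main} did not use (K).

\emph{Step 1: choice of $\tau$.} The unitary group induced by $\theta$ on the separable space $L^2(\mu)$ has countably many eigenfrequencies. So we can choose $\tau$ as in Lemma \ref{growth} such that none of them is a nonzero multiple of $2\pi/\tau$. By the spectral theorem, every $\theta_\tau$-invariant element of $L^2(\mu)$ is then invariant under all $\theta_t$.

Let $\mu'$ be any $\theta_\tau$-invariant probability whose second marginal is the law of $Y$. We claim that $\mu'=\mu$. By uniqueness, the average of the images of $\mu'$ under $\theta_s$, $s\in[0,\tau]$, is $\mu$. For a bounded continuous $F$, put $F^*=\limsup_n\frac1n\sum_{j<n}F\circ\theta_{j\tau}$. For each $t$ we have $F^*\circ\theta_t=F^*$ $\mu$-almost everywhere. Hence $F^*\circ\theta_{t+s}=F^*\circ\theta_s$ $\mu'$-almost everywhere, for almost every $s\in[0,\tau]$. Birkhoff's theorem gives $\int F\circ\theta_{t+s}\,d\mu'=\int F\circ\theta_s\,d\mu'$ for these $s$, and by continuity for $s=0$. So $\mu'$ is an invariant law, and $\mu'=\mu$.

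\emph{Step 2: a solution that is often close to a grid.} Let $l=r_*/2$, $v\in[0,l]$ and $0<\eps<l$. Consider the grid
\[
\Gamma_v=\{w:\ w^1\in v+l\mathbb Z\ \text{ or }\ w^2\in v+l\mathbb Z\}.
\]
We construct $\mathcal H_{n\tau}$-measurable arcs $\mathcal A_n\subset K_{n\tau}$ whose endpoints are at a distance $d_n\in(0,r_*]$. Let $\mathcal A_0$ be the horizontal segment of length $\eps$ that starts at $(Y^3_0,Y^4_0)$. Given $\mathcal A_n$, consider its image under $\Phi_{n\tau,(n+1)\tau}$. The endpoints of the image are at distance at most $1$. If this distance is at most $r_*$, take the image as $\mathcal A_{n+1}$.

Otherwise we make a cut. The image meets $\Gamma_v$, because the cells of the grid have diameter less than $r_*$. Take its first point on $\Gamma_v$. At least one endpoint is at distance more than $l$ from this point. Follow the arc towards the first such endpoint until the distance first equals $\eps$, and call this subarc $\mathcal A_{n+1}$. It lies within distance $\eps$ of $\Gamma_v$.

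A cut lowers the logarithm of the distance between the endpoints by at most $\log(1/\eps)$. Let $M_n$ be the number of cuts in the first $n$ steps. Lemma \ref{growth} and stationarity give
\[
0\ge\E\log d_n\ge\log\eps+n-\log(1/\eps)\,\E M_n .
\]
Thus $\liminf\E M_n/n\ge1/\log(1/\eps)$.

The sets $\Phi_{0,n\tau}^{-1}(\mathcal A_n)$ are nested compact subsegments of $\mathcal A_0$. Start $w$ at the leftmost point of their intersection. The resulting solution $x$ of (\ref{five}) has $w_{n\tau}\in\mathcal A_n$ for all $n$. Since $x-Y$ is bounded on $[0,\infty)$, the averages of the laws of $\theta_{j\tau}(x_0,Y)$, $1\le j\le n$, are tight. Every limit point is $\theta_\tau$-invariant, and so equals $\mu$ by Step 1. The portmanteau theorem for closed sets yields
\[
\mu\big(\operatorname{dist}(w_0,\Gamma_v)\le\eps\big)\ge\frac1{\log(1/\eps)}\qquad\text{for every }v\in[0,l].
\]

\emph{Step 3: conclusion.} By Fubini's theorem, the average of the left side over $v\in[0,l]$ is at most $4\eps/l$. For small $\eps$ this is a contradiction, so there is more than one invariant law. If (K) fails, $Y$ is $\Y_0$-measurable, and every invariant law is a stationary solution.
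\end{proof}

\subsection{Iterated processes}

\begin{proof}[Proof of Corollary \ref{fou}]
For $p\le\infty$ we have $f(\xi)=\frac{\xi^2}{1+\xi^2}f_p(\xi)$, and $\rho$ has no singular part. Since $\sum_{i\le p}\lambda_i^2<\infty$, $f(\xi)\sim c_H|\xi|^{-1-2H}$ at infinity, and (P) holds. Moreover,
\[
\int_\R\frac{\log(1+\lambda^2/\xi^2)}{1+\xi^2}\,d\xi=2\pi\log(1+\lambda).
\]
By monotone convergence, (K) holds if and only if $\sum_{i\le p}\log(1+\lambda_i)<\infty$, that is, if and only if $\sum_{i\le p}\lambda_i<\infty$. Now apply Theorems \ref{main} and \ref{converse}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
Let $X$ be a coordinate of $G$. Suppose that $Z$ belongs to the closed linear span of $X$ and is orthogonal to $X_t$ for all $t\notin(0,t_0)$. The function
\[
\E[ZX_t]=\int_\R e^{it\xi}g(\xi)f_\infty(\xi)\,d\xi,\qquad g\in L^2(f_\infty),
\]
has compact support. So $gf_\infty$ agrees almost everywhere with an entire function $F$, and $\int|F|^2/f_\infty<\infty$. Since $f_\infty\le f_p$ for every $p$, the function $F$ has a zero of infinite order at the origin. Hence $F=0$ and $Z=0$. Therefore $G$ is almost surely a function of its restriction to the complement of $(0,t_0)$.

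By (\ref{sde}), the path $(x_s)_{s\ge t_0}$ determines the increments of $G$ after $t_0$. These determine $G$ after $t_0$, because $G_t=\lim_n\frac1n\int_t^{t+n}(G_t-G_s)\,ds$ by the ergodic theorem. Together with $(G_s)_{s\le0}$, they determine all of $G$. Solving (\ref{sde}) backwards from $t_0$ then gives $x_0$. The same measurable function of the data thus returns $x_0$ under the first law and $y_0$ under the second.
\end{proof}

\section{Conclusions}

For Lipschitz drifts that contract at large distances, and nondegenerate additive Gaussian noise built from independent copies of one process, Krein's condition alone gives a unique stationary solution and convergence to it. Under the high frequency bounds (P), the condition is also necessary for this to hold for all such drifts. A nonlinear dissipative operator can therefore be applied after any finite number of Ornstein-Uhlenbeck operators. After infinitely many, with square summable rates, the result is well defined for all dissipative drifts exactly when $\sum\lambda_i<\infty$.

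Some questions are not settled here. We have not proved necessity without (P), for example for band-limited noise, where Proposition \ref{gating} is false. We do not know the smallest dimension in which uniqueness can fail for FOU$(\infty)$ noise. Finally, Theorem \ref{main} gives no rate of convergence and does not cover drifts of superlinear growth.

\section{References}

\begin{enumerate}
\item Arratia, A., Caba\~na, A. \& Caba\~na, E. ``A construction of continuous-time ARMA models by iterations of Ornstein-Uhlenbeck processes'', \textit{SORT}, 40(2), 267-302, 2016.

\item Blumenthal, A., Coti Zelati, M. \& Gvalani, R. ``Exponential mixing for random dynamical systems and an example of Pierrehumbert'', \textit{Annals of Probability}, 51, 2023.

\item Blumenthal, A., Xue, J. \& Young, L.-S. ``Lyapunov exponents for random perturbations of some area-preserving maps including the standard map'', \textit{Annals of Mathematics}, 185, 2017.

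\item Boas, R. P. ``Entire Functions'', Academic Press, 1954.

\item Dym, H. \& McKean, H. P. ``Gaussian Processes, Function Theory, and the Inverse Spectral Problem'', Academic Press, 1976.

\item Gao, P. \& Kuksin, S. ``Long-time behaviour of dynamical systems driven by bounded mixing noises'', arXiv:2607.05981, 2026.

\item Hairer, M. ``Ergodicity of stochastic differential equations driven by fractional Brownian motion'', \textit{Annals of Probability}, 33, 703-758, 2005.

\item Hairer, M. ``Ergodic properties of a class of non-Markovian processes'', in \textit{Trends in Stochastic Analysis}, Cambridge University Press, 2009. arXiv:0708.3338.

\item Hairer, M., Mattingly, J. C. \& Scheutzow, M. ``Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations'', \textit{Probability Theory and Related Fields}, 149, 223-259, 2011.

\item Hairer, M. \& Ohashi, A. ``Ergodic theory for SDEs with extrinsic memory'', \textit{Annals of Probability}, 35, 1950-1977, 2007.

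\item Kalemkerian, J. ``Fractional iterated Ornstein-Uhlenbeck processes'', arXiv:1709.07143, 2017.

\item Kalemkerian, J. ``Modelling and parameter estimation for discretely observed fractional iterated Ornstein-Uhlenbeck processes'', arXiv:2004.10369, 2020.

\item Kovrijkine, O. ``Some results related to the Logvinenko-Sereda theorem'', \textit{Proceedings of the American Mathematical Society}, 129, 3037-3047, 2001.

\item Kuksin, S. \& Shirikyan, A. ``Mixing for dynamical systems driven by stationary noises'', arXiv:2502.11699, 2025.

\item Kulik, A. \& Scheutzow, M. ``Generalized couplings and convergence of transition probabilities'', \textit{Probability Theory and Related Fields}, 171, 333-376, 2018.

\item Panloup, F. \& Richard, A. ``Sub-exponential convergence to equilibrium for Gaussian driven stochastic differential equations with semi-contractive drift'', \textit{Electronic Journal of Probability}, 25, 2020. arXiv:1804.01348.

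\item Pierrehumbert, R. T. ``Tracer microstructure in the large-eddy dominated regime'', \textit{Chaos, Solitons \& Fractals}, 4, 1091-1110, 1994.

\item Rozanov, Yu. A. ``Stationary Random Processes'', Holden-Day, 1967.
\end{enumerate}

\end{document}
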